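# Dynamic Stability of Learning with Payoff Information in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He (2020) show that, under a suitable prior, every quasi-strict uniform rationality-compatible equilibrium (uRCE) of a signaling game has the outcome of a limit of steady states of Bayesian learning. We study the same learning process outside of steady state, with ties broken in a fixed order. For outcomes that are strict on path, we give a condition, weaker than quasi-strict uRCE, under which play stays near the outcome forever despite small disturbances. This holds once agents are sufficiently patient and long-lived, at any relative rates. It holds for every regular (in particular, independent) prior, except that one kind of exact payoff tie calls for a suitable prior and smaller disturbances. The permitted disturbance shrinks as lifetimes grow, but has a fixed size under a stronger condition. Absent such ties, if the condition singles out one response to each tempting off-path signal, learning converges locally and geometrically to a steady state. Up to receiver indifference, the condition is also necessary for responses to tempting signals to stay in the prescribed sets.

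JEL classification codes C72, C73, D83

## 1 Introduction

Learning selects among the equilibria of a signaling game because inexperienced senders try signals that the equilibrium does not use, and receivers form their off-path beliefs from these trials. Fudenberg and He (2020), henceforth FH, study this mechanism for overlapping generations of Bayesian agents who know one another's payoffs. Their main result, Theorem 2, concerns quasi-strict uniform rationality-compatible equilibria (uRCE). For each such equilibrium they construct a prior under which steady states approach its outcome, as lifetimes and then patience grow.

That theorem is a fixed-point result. It does not say whether a society near the steady state would remain there, and FH set this question aside. The answer is not evident. Off-path beliefs rest on a vanishing share of matches. The comparison of types behind uRCE presumes that all types sample from one distribution of responses, whereas outside of steady state they sample at different dates. And senders who have stopped experimenting may start again, possibly many cohorts at once.

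This paper proves that the outcome does persist. We consider outcomes with strict incentives on path. A *trap* specifies, for each off-path signal, a set of deterring responses that contains the receiver's best replies to the experimentation those responses provoke. Every quasi-strict uRCE has a trap, and so do outcomes of games with no uRCE. For sufficiently patient and long-lived agents who break ties in a fixed order, we show the following.

1. An outcome with a trap is dynamically stable (Theorem 1). Play stays near it at every date, even if the initial state is perturbed and a small share of agents behaves arbitrarily forever. There is no restriction on the order of limits. Every regular prior works, unless there is a *borderline* signal, which requires an exact payoff tie. In that case a suitable prior works.
2. Suppose no signal is borderline and the trap has one response to each signal from which some type could gain. Then the trap contains a unique steady state, and nearby states converge to it geometrically (Theorem 2).
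3. Up to receiver indifference, the closure property that defines a trap at those signals is necessary for play to stay in the given sets (Theorem 3).

These results are local. The disturbances allowed in Theorem 1 are at most of the order of the mass of experimenting senders, which vanishes in the limit. Theorem 4 allows disturbances of a fixed size under a stronger condition, which holds in the beer-quiche game.

### 1.1 Related Literature

The model descends from Fudenberg and Levine (1993, 2006) and Fudenberg and He (2018). Clark and Fudenberg (2021) give a prior-free sufficient condition for steady-state selection in monotonic games with cheap talk. Fudenberg and He (2026a) show that steady states approach Nash equilibrium at any relative rates of patience and longevity.

The closest work is Fudenberg and He (2026b). In a model without payoff knowledge, they show that steady-state experimentation is inversely proportional to a Kullback–Leibler information number. They use this to characterize limit outcomes for almost all payoffs when planning horizons are comparable to lifetimes, and under FH's order of limits when each type sends one signal. The weights in equation (1) below are theirs, and our Lemma A.2 parallels their index estimates. The underlying bandit asymptotics go back to Lai and Robbins (1985), Chang and Lai (1987), and Burnetas and Katehakis (1996).

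These results on games concern steady states. For generic payoffs, the steady-state existence in our Theorem 1(a) is close to what Fudenberg and He (2026b) prove. Our contribution is the analysis of trajectories. It requires bounds on the size and timing of late experiments in a changing environment, and on the feedback between the two populations.

Traps are modeled on the curb sets of Basu and Weibull (1991). Ritzberger and Weibull (1995) relate a similar closure property to stability under evolutionary dynamics.

## 2 Traps in Signaling Games

### 2.1 Notation

The sets of types $\Theta$, signals $S$, and actions $A$ are finite. Types have a full-support distribution $\lambda$. Payoffs are $u_1(\theta,s,a)$ for the sender and $u_2(\theta,s,a)$ for the receiver. For a nonzero $w\in\mathbb R_+^\Theta$, let $\mathrm{BR}(w,s)$ be the set of the receiver's best replies after $s$ to the belief proportional to $w$. For a set of such vectors, take the union.

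Let $A_s=\mathrm{BR}(\Delta(\Theta),s)$, and let $S_\theta$ be the set of signals that are optimal for $\theta$ against some receiver strategy. A sender strategy $x$ is *rational* if $x(\cdot|\theta)\in\Delta(S_\theta)$ for all $\theta$. A receiver strategy $y$ is *rational* if $y(\cdot|s)\in\Delta(A_s)$ for all $s$. Write $u_\theta(s,q)$ for type $\theta$'s payoff from $s$ against $q\in\Delta(A_s)$, and $M_\theta(s)=\max_{a\in A_s}u_1(\theta,s,a)$.

**Definition 1.** A *strict outcome* assigns a signal $s_\theta$ to each type and an action $a_s$ to each signal in use. Each $a_s$ is the unique best reply to the Bayesian posterior, and each type strictly prefers $s_\theta$ to every other signal in use.

Fix a strict outcome, with sender payoffs $v_\theta$. For an off-path signal $s$, let
$$J(s)=\{\theta:M_\theta(s)>v_\theta\},\qquad \tilde J(s)=\{\theta:M_\theta(s)\ge v_\theta\},$$
$$D(s)=\{a\in A_s:u_1(\theta,s,a)<v_\theta\text{ for all }\theta\}.$$
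Call $s$ *tempting* if $J(s)\ne\varnothing$, *idle* if $\tilde J(s)=\varnothing$, and *borderline* otherwise.

### 2.2 Traps

Define the information number
$$I_\theta(s,q;\ell)=\min\{\mathrm{KL}(q\|p):p\in\Delta(A_s),\ u_\theta(s,p)\ge\ell\},$$
with $\min\varnothing=\infty$, and put $I_\theta(s,q)=I_\theta(s,q;v_\theta)$. If $q$ gives every type less than $v_\theta$, let
$$m(s,q)=\big(\lambda(\theta)/I_\theta(s,q)\big)_{\theta\in\Theta}.\tag{1}$$
This vector is continuous in $q$ and has support $J(s)$. For $q\in\Delta(D(s))$ and $\theta\in J(s)$, Lemma A.1 gives
$$I_\theta(s,q)=\sum_a q(a)\log\frac{M_\theta(s)-u_1(\theta,s,a)}{M_\theta(s)-v_\theta}.$$

A *deterrent family* $B$ has $B_s=\{a_s\}$ on path and $\varnothing\ne B_s\subseteq D(s)$ off path. For tempting $s$, let $\mathcal M_s$ be the convex hull of $\{m(s,q):q\in\Delta(B_s)\}$.

**Definition 2.** A deterrent family is a *trap* if

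1. $\mathrm{BR}(\mathcal M_s,s)\subseteq B_s$ at each tempting signal,
2. $\mathrm{BR}(\Delta(\tilde J(s)),s)\subseteq B_s$ at each borderline signal, and
3. $B_s=A_s$ at each idle signal.

The convex hull appears because a receiver pools observations from different dates.

### 2.3 Comparison to uRCE

FH write $\theta'\succsim_s\theta''$ if $s$ is strictly optimal for $\theta'$ against every rational receiver strategy that makes it weakly optimal for $\theta''$. Let $\hat P(s)$ be the set of beliefs $p$ that are supported on $\{\theta:s\in S_\theta\}$ and satisfy $p(\theta')/\lambda(\theta')\ge p(\theta'')/\lambda(\theta'')$ whenever $\theta'\succsim_s\theta''$. A quasi-strict uRCE has a strict outcome and satisfies $\mathrm{BR}(\hat P(s),s)\subseteq D(s)$ at every off-path $s$. These are the only properties we use.

**Proposition 1.** *The outcome of every quasi-strict uRCE has a trap.*

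All proofs are in the Appendix.

### 2.4 Examples

**Example 1.** FH show that the beer-quiche game of Cho and Kreps (1987) has no uRCE. When both types choose Beer, only the weak type could gain from Quiche. Hence $B_{\text{Quiche}}=\{\text{Fight}\}$ is a trap. ◆

**Example 2.** Two equally likely types choose Out or In. Out pays the sender $0$ and has a strictly dominant response. Payoffs after In are as follows.

| In | Up | Left | Right |
|---|---|---|---|
| $\theta_1$ | $1,\ 2$ | $-1,\ -1$ | $-3,\ 1$ |
| $\theta_2$ | $1,\ -5$ | $-3,\ 1$ | $-1,\ -1$ |

The best reply is Left if $p(\theta_1)<1/2$, Right if $1/2<p(\theta_1)<4/5$, and Up if $p(\theta_1)>4/5$. The types are not ranked by $\succsim_{\text{In}}$, so pooling on Out is not a uRCE.

If $q$ mixes Left and Right, the belief proportional to $m(\text{In},q)$ has $p(\theta_1)=(1+q(\text{Left}))/3$. So $\{\text{Left},\text{Right}\}$ is a trap, although neither singleton is. If the receiver's payoffs from Left and Right are exchanged, each singleton is a trap. ◆

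## 3 Learning Outside of Steady State

### 3.1 Individual Agents

There is a mass $\lambda(\theta)$ of type $\theta$ senders and a unit mass of receivers. Each period they are matched at random, play the game, and observe $(\theta,s,a)$ in their own match. An agent survives with probability $\gamma<1$ and is otherwise replaced by a newborn. Agents discount at $\delta\le1$. Put
$$\beta=\delta\gamma,\qquad T=\frac1{1-\gamma},\qquad L=\log\frac1{1-\beta}\le\log T.$$
As in FH, agents regard opponents' aggregate play as fixed and unknown.

**Definition 3.** A prior is *regular* if it has the following form.

1. Each sender type's prior is a product over signals of full-support measures on $\Delta(A_s)$.
2. The receiver's prior is a product over types of densities $f_\theta(x(\cdot|\theta))\prod_{s\in S_\theta}x(s|\theta)^{\alpha_{\theta s}-1}$ on $\Delta(S_\theta)$. Here $\alpha_{\theta s}>0$, and $f_\theta$ is uniformly continuous and bounded away from zero.

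This class contains FH's regular priors, and it lets priors differ across sender types. Set $\alpha_{\theta s}=0$ for $s\notin S_\theta$.

A prior is *adapted* to a trap $B$ if, at each borderline $s$, we have $\mathrm{BR}((\alpha_{\theta s}+k_\theta)_\theta,s)\subseteq B_s$ for all $k\ge0$ supported on $\tilde J(s)$. If no signal is borderline, every prior is adapted. In general, a prior is adapted when its exponents $\alpha_{\theta s}$ for $\theta\in\tilde J(s)$ are large enough relative to the others.

A sender optimally chooses a signal with the highest Gittins index at discount factor $\beta$ (Gittins, 1979). A receiver best replies to his current belief. We assume that both break ties by a fixed order. After a signal that is in no $S_\theta$, the receiver uses a fixed action in $A_s$. Choices therefore depend only on the counts of past observations.

### 3.2 Trajectories and Aggregate Responses

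A *state* $\psi$ gives the distribution of personal histories in each population. It determines current aggregate play $(x,y)$. One round of matching, exit, and entry then determines the next state. For states and for strategies, $\|\cdot\|$ is the largest total variation distance among the components.

Let $y=(y_t)$ be a sequence of rational receiver strategies. The *aggregate sender response* is
$$X_t[y](s|\theta)=\frac1T\sum_{\tau\ge0}\gamma^\tau\,\mathbb P(\text{a type }\theta\text{ born at }t-\tau\text{ who faces }y\text{ sends }s\text{ at }t).$$
Define the *aggregate receiver response* $Y_t[x]$ in the same way. Both depend only on play before $t$. Steady states correspond to constant sequences with $x=X[y]$ and $y=Y[x]$.

A past $(y_t)_{t<0}$ *seeds* the date-0 state in which senders have lived through $y$ and receivers have lived through $x_t=X_t[y]$, $t<0$. A steady state is seeded by its own constant past.

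A *$\rho$-disturbed trajectory from $\psi$* starts within $\rho$ of $\psi$. At each date, a share of at most $\rho$ of each population consists of outsiders who use arbitrary rational strategies.

Given opponents' play, the update of a population's state contracts distances by the factor $\gamma$. So the initial state affects date-$t$ responses by at most $\gamma^t$ times its initial displacement. In particular, a $\rho$-disturbed trajectory from a seeded state satisfies
$$\|x_t-X_t[y]\|\le2\rho,\qquad\|y_t-Y_t[x]\|\le2\rho\qquad(t\ge0).\tag{2}$$

## 4 Dynamic Stability

Let $d=\sum_s|A_s|$ and $\chi=1/(5d+5)$. Given a deterrent family $B$, call a sequence of receiver strategies *$\eta$-confined* if

- **(R1)** $y_t(a_s|s)\ge1-L/T$ for every on-path $s$;
- **(R2)** $y_t(B_s|s)\ge1-\eta$ for every off-path $s$;
- **(R3)** $\|y_{t+1}-y_t\|\le T^{-\chi/2}$ for $t\ne-1$.

Thus off-path play may drift anywhere within $B$.

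We say that a claim holds *for small $\eta$ and patient agents* if, for every sufficiently small $\eta>0$, there is $\bar\beta<1$ such that it holds whenever $\delta\gamma\ge\bar\beta$. Constants $C,C_0,\kappa>0$ depend only on the game, the outcome, $B$, and the prior. The values of $C$ and $\kappa$ may change from line to line.

### 4.1 Traps Are Sufficient for Stability

**Theorem 1.** *Let $B$ be a trap for a strict outcome, and let the prior be regular and adapted to $B$. The following hold for small $\eta$ and patient agents.*

*(a) There is a steady state with $\eta$-confined receiver play.*

*(b) Let $\rho=\eta^2L/(4T)$, or $\rho=\eta^2/(4T)$ if some signal is borderline. Take any state seeded by an $\eta$-confined past, such as the steady state in (a). Along every $\rho$-disturbed trajectory from that state, receiver play is $\eta$-confined forever. The share of type $\theta$ not sending $s_\theta$ is at most $T^{-\chi}$ at every date, and at most $CL/T$ on average over any $\lceil T\rceil$ consecutive dates.*

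FH call a profile *rationally patiently stable* under a prior if it is a limit of steady-state profiles as $\gamma\to1$ and then $\delta\to1$. The next result contains their Theorem 2.

**Corollary 1.** *Theorem 1 applies to the outcome of every quasi-strict uRCE. Under every regular prior adapted to its trap, this outcome is that of a rationally patiently stable profile. The last statement holds for any deterministic tie-breaking rule.*

Theorem 1 follows from three lemmas. Each holds for any deterrent family and regular prior, for small $\eta$ and patient agents.

#### 4.1.1 The senders' response to a changing environment

**Lemma 1.** *Let $y$ be $\eta$-confined and $s\ne s_\theta$. For every interval $\mathcal H$ of $h$ dates,*
$$\Big|\sum_{t\in\mathcal H}X_t(s|\theta)-\frac LT\sum_{t\in\mathcal H}\frac1{I_\theta(s,y_t(\cdot|s))}\Big|\le2\eta^2L\Big(1+\frac hT\Big).$$
*If $M_\theta(s)<v_\theta$, then $X_t(s|\theta)\le T^{-10}$ at every date.*

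A cohort does nearly all of its experimenting when young, against nearly constant play. The remainder may occur at any later date, and it matters that this remainder is of order $\eta^2L$. A remainder of order $\eta L$ could mislead a share of order $\eta$ of the receivers, and then (R2) need not reproduce itself.

**Lemma 2.** *If $y$ satisfies (R1) and (R2), then $X_t(s_\theta|\theta)\ge1-T^{-\chi}/2$ at every date.*

This rules out bursts of experimentation. The idea is that a sender can resume experimenting only at a sparse set of ages, whatever the environment has been.

#### 4.1.2 The receivers' response

**Lemma 3.** *Let $x$ be a sequence of rational sender strategies.*

*(a) If $x_r(s_\theta|\theta)\ge1-\eta$ for all $\theta$ and $r<t$, then $Y_t(a_s|s)\ge1-C/T$ on path.*

*(b) If $x_r(s_\theta|\theta)\ge1-T^{-\chi}$ for all $\theta$ and $r<t$, then $\|Y_t-Y_{t-1}\|\le2T^{-\chi}$.*

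*(c) For each compact $\mathcal K\subset\mathbb R^\Theta_+\setminus\{0\}$ there is $\varepsilon_0>0$, independent of $\eta$, with the following property. Suppose that for all $\tau\ge\eta T/4$ the vector*
$$\Big(\frac T{L\tau}\sum_{r=t-\tau}^{t-1}\lambda(\theta)x_r(s|\theta)\Big)_\theta\tag{3}$$
*is within $\varepsilon_0$ of $\mathcal K$ in the maximum norm. Then $Y_t(\mathrm{BR}(\mathcal K,s)|s)\ge1-\eta/2$.*

*(d) Let $B$ be a trap, the prior adapted, and $s$ borderline. If $x_r(s|\theta)\le\eta^2/T$ for all $\theta\notin\tilde J(s)$ and $r<t$, then $Y_t(B_s|s)\ge1-\eta/2$.*

### 4.2 Convergence

**Theorem 2.** *Suppose that no signal is borderline and that $B$ is a trap with $|B_s|=1$ at each tempting signal. Fix any regular prior. For small $\eta$ and patient agents, the steady state $\psi^\circ$ in Theorem 1(a) is unique. Moreover, there are $r,C'>0$, which may depend on $\delta$ and $\gamma$, such that every trajectory without outsiders and with $\|\psi_0-\psi^\circ\|\le r$ satisfies*
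$$\|\psi_t-\psi^\circ\|\le C'\gamma^{t/2}\|\psi_0-\psi^\circ\|.$$

The proof measures the feedback from receivers to senders and back. A sender makes $O(L)$ trials, and changing the response to one trial changes her total by $o(L)$. Only receivers younger than about $T/L$ are close to changing their action. These receivers make up a share $O(1/L)$ of the population, and they have seen a fraction $O(1/L)$ of a lifetime's data. The total feedback is therefore $o(L^2)\cdot O(L^{-2})$.

### 4.3 A Converse

**Theorem 3.** *Fix a strict outcome, a deterrent family $B$, a tempting signal $s$, and any regular prior. The following hold for small $\eta$ and patient agents.*

*(a) Suppose some $w\in\mathcal M_s$ has no best reply in $B_s$. Then there is an $\eta$-confined past, with all responses in $B$, that seeds a state in which $y_0(B_s|s)\le\eta$.*

*(b) Suppose no $w\in\mathcal M_s$ has a best reply in $B_s$. Then no trajectory without outsiders, from any initial state, has $x_t(s_\theta|\theta)\ge1-\eta$ and $y_t(B_{s'}|s')\ge1-\eta$ for all $\theta$, all $s'$, and all large $t$.*

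Consider a strict outcome without borderline signals, supported by one deterring action $a$ at each tempting $s$. If each such $a$ is the unique best reply to $m(s,a)$, then this pattern of play is locally attracting. If some $a$ is not a best reply, no trajectory stays near the pattern. In Example 2, (Out, Left) is of the second kind, and it is of the first kind after the exchange of payoffs.

### 4.4 Disturbances of Fixed Size

**Theorem 4.** *Fix a strict outcome. Suppose that $B_s=\mathrm{BR}(\Delta(\tilde J(s)),s)\subseteq D(s)$ at each off-path signal that is not idle, and put $B_s=A_s$ at idle signals. For every regular prior, small $\eta$, and $\varepsilon>0$, there are $r>0$ and $\bar\beta<1$ such that the following holds whenever $\delta\gamma\ge\bar\beta$.*

*Along every $r$-disturbed trajectory from a state seeded by an $\eta$-confined past, $y_t(a_s|s)\ge1-\varepsilon$ on path at every date. The share of type $\theta$ not sending $s_\theta$ is at most $\varepsilon$ on average over any $\lceil T\rceil$ consecutive dates.*

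Here $r$ does not depend on $\delta$ or $\gamma$. Pooling on Beer satisfies the hypotheses of both Theorem 2 and Theorem 4.

## 5 Conclusion

The outcomes in FH's sufficiency theorem are locally stable under the learning dynamics, as are all strict outcomes with a trap. Barring an exact payoff tie, this needs no special choice of regular prior.

We have not characterized all dynamically stable outcomes. Traps exclude mixed play on path, as well as off-path mixtures that deter only on average. When a trap has several responses to a tempting signal, we have not shown that off-path play converges within it.

## A Appendix

Throughout, $o(\cdot)$ refers to $\beta\to1$ with $\eta$ fixed. It is uniform over $\gamma\ge\beta$, dates, and the sequences under consideration. Since $L\le\log T$, every power of $L$ is negligible against every positive power of $T$. When $\theta$ and $s$ are fixed, we write $u,M,v,I$ without them.

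### A.1 Information Numbers and Gittins Indices

The formula in the next lemma is due to Honda and Takemura (2010).

**Lemma A.1.** *$I(q;\ell)$ is lower semicontinuous, and it is finite and continuous where $\ell<M$. For $\ell<M$ and $r_a=(M-u(a))/(M-\ell)$,*
$$I(q;\ell)=\max_{z\in[0,1]}\sum_aq(a)\log(1-z+zr_a).$$

*Proof.* Lower semicontinuity follows from that of KL and from compactness. For $\ell<M$, convexity shows that $I$ is the infimum of $\mathrm{KL}(q\|p)$ over fully mixed $p$ with $u(p)>\ell$. This gives finiteness and upper semicontinuity.

Call the maximand $F(z)$. If $u(p)\ge\ell$, then $\sum_ap(a)(1-z+zr_a)\le1$, so Jensen's inequality gives $\mathrm{KL}(q\|p)\ge F(z)$. If $u(q)\ge\ell$, both sides of the formula are zero.

Otherwise $F'(0)>0$, so a maximizer $z$ has $F'(z)\ge0$ and $(1-z)F'(z)=0$. Put $p(a)=q(a)/(1-z+zr_a)$ on the support of $q$. Then $\sum_ap(a)=1-zF'(z)\le1$ and $\sum_ap(a)r_a=1$. Placing the remaining mass on an action that pays $M$ gives $u(p)=\ell$ and $\mathrm{KL}(q\|p)\le F(z)$. ∎

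Let $k$ count the responses to $s$ that a sender has seen. Put $n=|k|$, $\hat q=k/n$, and $\Phi(k;\ell)=nI(\hat q;\ell)$, with $\Phi(0;\ell)=0$. Her index is
$$G(k)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{i\le\tau}\beta^{i-1}u(a_i)}{\mathbb E\sum_{i\le\tau}\beta^{i-1}},$$
where the supremum is over stopping times and expectations use her posterior.

**Lemma A.2.** *Fix $\ell$ and $\xi>0$. There is $n_0$ such that the following hold for $\beta$ near one.*

*(a) If $\ell<M$ and $\Phi(k;\ell)+\xi n\le(1-\xi)L$, then $G(k)>\ell$.*

*(b) If $n\ge n_0$, $u(\hat q)\le\ell-\xi$, and $\Phi(k;\ell)\ge(1+\xi)L$, then $G(k)<\ell$.*

*(c) If $n\ge n_0$ and $u(\hat q)\ge\ell+\xi$, then $G(k)>\ell$.*

*Proof.* The posterior is proportional to $e^{-n\mathrm{KL}(\hat q\|p)}$ times the prior. For fixed $\varepsilon>0$, full support implies that the sets $\Omega(p_0)=(1-\varepsilon)p_0+\varepsilon\Delta(A_s)$ have prior mass bounded below, uniformly in $p_0$. On $\Omega(p_0)$,
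$$\mathrm{KL}(\hat q\|p)\le\mathrm{KL}(\hat q\|p_0)-\log(1-\varepsilon).$$
Take $p_0=\hat q$ to bound the normalizing constant. As in Diaconis and Freedman (1990), for every $\zeta>0$ a closed set $\Omega$ then has posterior mass at most
$$C_\zeta\exp\big(-n(\min_{p\in\Omega}\mathrm{KL}(\hat q\|p)-\zeta)\big).$$
By Pinsker's inequality, the posterior mean of $u$ is within $\xi/2$ of $u(\hat q)$ for $n\ge n_0$. The index is at least the posterior mean, which proves (c).

In (b), $I(\hat q;\ell)$ is bounded away from zero. With $\zeta$ small, the posterior mass of $\{u\ge\ell\}$ is therefore $O((1-\beta)^{1+\xi/2})$. For any stopping time,
$$\mathbb E\sum_{i\le\tau}\beta^{i-1}(u(a_i)-\ell)\le\mathbb E[u(p)-\ell]+\frac{\mathbb E(u(p)-\ell)^+}{1-\beta}\le-\frac\xi2+o(1).$$
This proves (b).

For (a), uniform continuity gives $\ell'\in(\ell,M)$ with $I(\cdot;\ell')\le I(\cdot;\ell)+\xi/2$. Put $\zeta=(\ell'-\ell)/2$. Let $p_0$ attain $I(\hat q;\ell')$, and take $\varepsilon$ small. On $\Omega(p_0)$ we have $u\ge\ell+\zeta$ and $\mathrm{KL}(\hat q\|p)\le I(\hat q;\ell)+\xi$. The normalizing constant is at most one. So $\{u\ge\ell+\zeta\}$ has posterior mass at least $b(1-\beta)^{1-\xi}$, for a fixed $b>0$.

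Let $Z_j=\sum_{i\le j}(u(a_i)-\ell)$. By Hoeffding's inequality there is a fixed $R$ such that, whenever $u(p)\ge\ell+\zeta$, we have $Z_j\ge j\zeta/2-R$ for all $j$ with probability at least $1/2$. Stop when $Z_j<-R$. The discounted gain over $\ell$ equals $(1-\beta)\sum_j\beta^{j-1}Z_{j\wedge\tau}$. It is always bounded below by a constant, and it is at least $\zeta/(2(1-\beta))-R$ on the event just described. Its expectation is at least $b\zeta(1-\beta)^{-\xi}/4-O(1)$, which is positive for $\beta$ near one. ∎

### A.2 Proof of Proposition 1

Let $R_s$ be the set of types for which $s$ is optimal against some rational receiver strategy. If $R_s\ne\varnothing$, then $\lambda(\cdot|R_s)\in\hat P(s)$, so $D(s)\ne\varnothing$ for off-path $s$. Choose a rational $\bar y$ that plays $a_s$ on path and an element of $D(s)$ at each off-path signal with $R_s\neq\varnothing$. However $\bar y$ is chosen at the remaining signals, none of them is optimal for any type. So they are idle, and $s_\theta$ is uniquely optimal against $\bar y$.

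Put $B_s=A_s$ at idle signals and $B_s=\mathrm{BR}(\hat P(s),s)$ at the other off-path signals. Replacing $\bar y(\cdot|s)$ by $p\in\Delta(A_s)$ shows two things. First, $s\in S_\theta$ for $\theta\in\tilde J(s)$. Second, if $\theta'\succsim_s\theta''$, then
$$u_{\theta''}(s,p)\ge v_{\theta''}\ \Longrightarrow\ u_{\theta'}(s,p)>v_{\theta'}.$$

Hence $I_{\theta'}(s,q)\le I_{\theta''}(s,q)$. At a tempting signal, $\mathcal M_s$ therefore lies in the convex cone generated by $\hat P(s)$. At a borderline signal, the implication shows that no $\theta''\in\tilde J(s)$ has $\theta'\succsim_s\theta''$ for any $\theta'$. So $\Delta(\tilde J(s))\subseteq\hat P(s)$. ∎

### A.3 The Life of One Sender

Choose $\Delta,\eta_0>0$ so that, for all $\theta$ and $s\ne s_\theta$:

- $u_\theta(s,q)\le v_\theta-4\Delta$ whenever $q(B_s)\ge1-\eta_0$;
- $M_\theta(s)\le v_\theta-4\Delta$ whenever $M_\theta(s)<v_\theta$.

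Let $\eta\le\eta_0/2$. Follow a type $\theta$ sender who is born at date $b$ and never exits. Let $N_s$ be her total number of uses of $s$, and $N_s^0$ the number in her first $W=\lceil L^2\rceil$ periods. Call a response to $s_\theta$ other than $a_{s_\theta}$ an *error*.

**Lemma A.3.** *Let $y$ satisfy (R1) and (R2), with $\eta$ small. There is $\xi(\beta)\to0$ such that the following hold for $\beta$ near one and $s\ne s_\theta$, where $E$ is the event that the index of $s_\theta$ is ever at most $v-\xi(\beta)$.*

*(a) $\mathbb P(E)\le T^{-10}$.*

*(b) $\mathbb P(N_s>n,\,E^c)\le e^{-\kappa n}$ for $n\ge C_0L$. If $M<v$, then $N_s=0$ on $E^c$.*

*(c) If the bound in (R3) holds throughout her first $W$ periods, then*
$$\mathbb E\big[|N^0_s-L/I(y_b(\cdot|s))|;E^c\big]=o(L),\qquad\mathbb E[N_s-N_s^0;E^c]\le\eta^2L+o(L).$$
*If $y$ is constant, the last expectation is $o(L)$.*

*These statements hold uniformly if the $j$th response to one signal is replaced by a fixed action, for any $j$.*

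*Proof.* Each probability estimate below concerns at least $\sqrt L$ responses, so replacing one response only changes constants.

(a) Fix $\xi>0$. By Lemma A.2(a) and (c), there are $b_0,\phi>0$ such that the index of $s_\theta$ can be at most $v-\xi$ only after $n>b_0L$ uses, of which at least $\phi n$ met errors. By (R1), this has probability at most
$$\sum_{n>b_0L}2^n(L/T)^{\phi n}\le T^{-10}\tag{4}$$
for $\beta$ near one. Now let $\xi(\beta)\to0$ slowly enough.

(b) On $E^c$ she uses $s$ only when its index exceeds $v-\xi(\beta)\ge v-\Delta$. This is impossible if $M<v$. By Lemma A.2(b), another use after $n\ge C_0L$ uses requires that the first $n$ paid more than $v-2\Delta$ on average. Each has conditional mean at most $v-4\Delta$, so Azuma's inequality gives the bound.

(c) Responses drift by at most $WT^{-\chi/2}=o(1)$ during her first $W$ periods. By (a), (b), Azuma's inequality, and a union bound, the following hold with probability $1-o(1)$.

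1. $E$ does not occur, and $N_{s'}\le\lceil C_0L\rceil$ for all $s'\ne s_\theta$.
2. For every signal $s'$ and $\sqrt L\le n\le N^0_{s'}$, the first $n$ responses to $s'$ have empirical distribution $y_b(\cdot|s')+o(1)$.
3. In every block of at least $\sqrt L$ successive uses of $s$, at most a share $2\eta$ of the responses lies outside $B_s$.

By (b), $N_s\mathbf 1_{E^c}/L$ has bounded second moment. So it suffices to bound the counts on this event.

Suppose $M\le v$. By lower semicontinuity, $I(q;v-\xi)\to\infty$ as $\xi\to0$, uniformly over $q$ with $u(q)\le v-4\Delta$. Property 3 and Lemma A.2(b) give $N_s=o(L)$, as required.

Now suppose $M>v$, and write $\Phi(k)=\Phi(k;v)$. We apply Lemma A.2 at the levels $v\pm\xi$, for arbitrarily small fixed $\xi$. By uniform continuity, $\Phi(k;v\pm\xi)/L$ is then arbitrarily close to $\Phi(k)/L$ for $|k|\le CL$. Property 3 and Lemma A.2(b) show that
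$$\text{she uses }s\text{ only at counts with }\Phi(k)\le L+o(L).\tag{5}$$

By property 1, she uses $s_\theta$ at least $W/2$ times in her first $W$ periods. At the last of these uses, its index is below $v+\xi$, by property 2 and Lemma A.2(b). So the index of $s$ is then below $v+\xi$ too. By Lemma A.2(a), her counts for $s$ at that date have $\Phi(k)\ge L-o(L)$.

Together with (5) and property 2, this gives $N^0_s=L/I(y_b(\cdot|s))+o(L)$. It also gives $\Phi(k^0)=L+o(L)$, where $k^0$ is her count vector at age $W$. If $y$ is constant, property 2 holds up to $n=N_s$, so (5) gives $N_s-N^0_s=o(L)$.

In general, suppose she uses $s$ more than $j=\lceil\eta^2L\rceil$ further times. Let $k'$ count the first $j$ further responses. Let $z$ attain the maximum in Lemma A.1 for $k^0$, with $\ell=v$. Since $L/2\le\Phi(k^0)\le z|k^0|\max_ar_a$, we have $z\ge\kappa$. For $z'=(1-\eta^3)z$,
$$1-z'+z'r_a=\eta^3+(1-\eta^3)(1-z+zr_a).$$
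This is at least $\eta^3$, and at least $(1-\eta^3)(1-z+zr_a)$. For $a\in B_s$ we have $r_a>1$, so it is also at least $e^{\kappa_1}$ for some $\kappa_1>0$ independent of $\eta$. Using $z'$ in Lemma A.1,
$$\Phi(k^0+k')\ge\Phi(k^0)-C\eta^3L+j\big[(1-2\eta)\kappa_1-6\eta\log(1/\eta)\big]\ge L+\tfrac12\kappa_1\eta^2L-o(L)$$
for small $\eta$. This contradicts (5). ∎

### A.4 Proof of Lemma 1

Sum the definition of $X_t$ over $\mathcal H$, and group the terms by birth date. The event $E$ contributes at most $hT^{-10}$.

At most $3W$ cohorts have their first $W$ periods straddle an endpoint of $\mathcal H$ or the exceptional date in (R3). By Lemma A.3(b), they contribute $O(WL/T)=o(1)$. Their terms in the comparison sum are also $o(1)$ in total.

Every other cohort born at $b\in\mathcal H$ contributes $(L/I(y_b(\cdot|s))+o(L))/T$ through its first $W$ periods, because $\gamma^W=1-o(1)$.

By Lemma A.3(c), the later uses of a cohort contribute at most $(\eta^2+o(1))L/T$. For a cohort born $i$ periods before $\mathcal H$, this bound is multiplied by $\gamma^i$. The total is at most $(\eta^2+o(1))L(1+h/T)$.

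The last claim follows from Lemma A.3(a) and (b). ∎

### A.5 Proof of Lemma 2

Put $H=\lceil T^{1/2}\rceil$ and $K=\lfloor T^{1/(4d+4)}\rfloor$. Call the observation $(s_\theta,a_{s_\theta})$ *routine*. Draw a random type $\theta$ sender at date $t$, and let $k$ count her nonroutine observations. She has seen at most $L$ errors in expectation. By Lemma A.3 and Markov's inequality, except with probability
$$H/T+HL/T+CL/K+T^{-10},\tag{6}$$
she has age at least $H$, has seen no error in the last $H$ periods, and has $|k|\le K$. Suppose this is so, and that she does not send $s_\theta$ at $t$.

Define the *rank* of a signal as the pair (index, tie-breaking priority), ordered lexicographically. Consider the highest rank among signals other than $s_\theta$, evaluated at the dates when she uses $s_\theta$. This sequence never increases. Indeed, she leaves $s_\theta$ only when its rank is below that highest rank, and she returns only when all other ranks are below the unchanged rank of $s_\theta$. (Compare the prevailing charge in Weber, 1992.)

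Let $t'\in[t-K,t]$ be the first date of her current run of signals other than $s_\theta$. At $t'$, let her have $n$ routine observations and nonroutine counts $k'$. The vector $k'$ determines the highest rank $c(k')$ among the other signals. It also determines the rank $g_{k'}(\cdot)$ of $s_\theta$ as a function of the routine count. Her last $H-K$ uses of $s_\theta$ were routine, so
$$g_{k'}(n)<c(k')<g_{k'}(n-i)\qquad(1\le i\le H-K).$$
For a given $k'$, any two values of $n$ with this property differ by more than $H-K$.

Her age at $t$ is $n+|k'|+(t-t')$. There are at most $(K+1)^{d+1}$ pairs $(k',t-t')$. For each pair, the possible ages have total mass at most
$$\frac1{T(1-\gamma^{H-K})}\le\frac1T+\frac1{H-K}.$$
Adding (6) gives $1-X_t(s_\theta|\theta)=O(LT^{-1/(4d+4)})$, which is eventually below $T^{-\chi}/2$. ∎

### A.6 Proof of Lemma 3

Consider a receiver of age $\tau$ who has seen the pair $(\theta,s)$ exactly $k_{\theta s}$ times. His posterior mean of $x(s|\theta)$ is
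$$\frac{k_{\theta s}+\alpha_{\theta s}}{\sum_{s'}(k_{\theta s'}+\alpha_{\theta s'})}$$
times a ratio of expectations of $f_\theta$ under two Dirichlet distributions, whose parameters differ by one in coordinate $s$. This ratio tends to one uniformly as $\sum_{s'}k_{\theta s'}\to\infty$, because $f_\theta$ is uniformly continuous and bounded away from zero. (Fudenberg, He, and Imhof, 2017, use the same comparison with Dirichlet priors.)

Types are drawn independently from $\lambda$. So for any fixed $\varepsilon>0$, except with probability exponentially small in $\tau$, his belief after each $s$ is proportional to
$$\big((k_{\theta s}+\alpha_{\theta s})(1+e_\theta)\big)_\theta,\qquad|e_\theta|\le\varepsilon.\tag{7}$$
We also use the fact that a small neighborhood of a compact set of beliefs has the same best replies as the set itself. This holds because $A$ is finite and BR has a closed graph.

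(a) For small $\eta$, Hoeffding's inequality and (7) show that he plays $a_s$ after each on-path $s$, except with probability $Ce^{-\kappa\tau}$. Averaging over ages gives $C/T$.

(b) Compare receivers of the same age $\tau\geq1$ at dates $t-1$ and $t$. Their samples share all dates but one. The two remaining observations have laws within $2T^{-\chi}$ of each other. Choices depend only on counts, so the claim follows.

(c) Receivers younger than $\eta T/4$ have mass $\eta/4+o(1)$. For the others, $\mu=L\tau/T\ge\eta L/4\to\infty$. The vector $(k_{\theta s}/\mu)_\theta$ has mean (3) and variance $O(1/\mu)$. By Chebyshev's inequality and (7), he plays in $\mathrm{BR}(\mathcal K,s)$ with probability $1-o(1)$, provided $\varepsilon_0$ and $\varepsilon$ are small.

(d) Mean age is below $T$. So a share of at most $\eta^2$ of receivers has seen $s$ from a type outside $\tilde J(s)$. Consider the beliefs proportional to $(\alpha_{\theta s}+k_\theta)_\theta$ with $k\ge0$ supported on $\tilde J(s)$, together with $\Delta(\tilde J(s))$. They form a compact set whose best replies lie in $B_s$. By (7), all but $O(1/T)$ of the remaining receivers play in $B_s$. ∎

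### A.7 Proof of Theorem 1 and Corollary 1

(b) We argue by induction on $t\geq0$. Suppose $y$ is $\eta$-confined before $t$. Extend it by a constant, which does not affect $X_r$ for $r\le t$. By (2) and Lemma 2, $x_r(s_\theta|\theta)\ge1-T^{-\chi}$ for $r\le t$.

Lemma 3(a) and (2) then give (R1) at $t$, since $C/T+2\rho\le L/T$. For $t\ge1$, Lemma 3(b) gives (R3), since $2T^{-\chi}+4\rho\le T^{-\chi/2}$.

Let $s$ be tempting and $\tau\ge\eta T/4$. By Lemma 1 and (2), the vector (3) differs from the average of $m(s,y_r(\cdot|s))$ over the same dates by at most
$$\frac T{L\tau}\Big[2\eta^2L\Big(1+\frac\tau T\Big)+2\rho\tau\Big]\le9\eta.\tag{8}$$
By (R2) and the continuity of $m$, that average is within $\varepsilon_0/2$ of $\mathcal M_s$ when $\eta$ is small. Lemma 3(c) with $\mathcal K=\mathcal M_s$ gives $Y_t(B_s|s)\ge1-\eta/2$.

At a borderline $s$, each type outside $\tilde J(s)$ sends $s$ with probability at most $T^{-10}+2\rho\le\eta^2/T$. So Lemma 3(d) gives the same bound. At idle signals there is nothing to prove. With (2), this establishes (R2) at $t$ and completes the induction.

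The bound on averages follows from Lemma 1 and (2), because $1/I$ is bounded under (R1) and (R2).

(a) The rational receiver strategies that satisfy (R1) and (R2) form a compact convex set. By the argument for (b), the map $y\mapsto Y[X[y]]$ on constant sequences sends this set into itself. The map is continuous, since $X$ and $Y$ are uniformly convergent series of polynomials. Brouwer's theorem gives a steady state.

For the corollary, apply Proposition 1. For each $\delta\in(\bar\beta,1)$, take a limit point of these steady-state profiles as $\gamma\to1$. It has the required outcome, and so does any limit point as $\delta\to1$.

The tie-breaking order is used only in Lemmas 2 and 3(b). For constant sequences, Lemma 1 already implies the conclusion of Lemma 2, and (R3) is automatic. ∎

### A.8 Proof of Theorem 2

Fix a constant $\eta$-confined $y$, and let $x=X[y]$. The law of an agent's history is affine in opponents' play at each single date. Let $U_i$ be the derivative of $X_t$ with respect to $y_{t-i}$, and $V_i$ the derivative of $Y_t$ with respect to $x_{t-i}$. Both have norm at most $C\gamma^i$. Put
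$$Q_n=\sum_{i=1}^{n-1}V_{n-i}U_i,\qquad\omega=\gamma^{-1/2}.$$
We first find a norm in which $\sum_n\omega^n\|Q_n\|\le1/2$.

**Step 1: Receivers.** Observations are exchangeable and choices depend only on counts. So
$$V_i=\frac1T\sum_{\tau\ge i}\gamma^\tau\varphi_\tau,$$
where $\varphi_\tau$ is the effect on an age-$\tau$ receiver of changing the law of one observation. Its component $\varphi^s_\tau$ at signal $s$ is bounded by $C$ times the probability that one observation can alter his action after $s$.

On path, this probability is at most $Ce^{-\kappa\tau}$, as in Lemma 3(a).

At a tempting $s$, let $\mu=L\tau/T$. By Lemma 1 with $h\to\infty$, the counts $k_{\theta s}$ are binomial with means $\mu(m_\theta(s,y(\cdot|s))+O(\eta^2))$. The action in $B_s$ is the unique best reply near this vector. Once $\mu$ exceeds a constant, Chernoff's bound and (7) show that he takes that action whatever one observation is, except with probability $Ce^{-\kappa\mu}$. Enlarging $C$ covers small $\mu$.

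Therefore
$$\frac1T\sum_\tau\tau(\gamma\omega)^\tau\|\varphi^s_\tau\|=\begin{cases}O(1/T)&s\text{ on path},\\O(T/L^2)&s\text{ tempting},\\O(T)&s\text{ idle}.\end{cases}\tag{9}$$

**Step 2: Senders.** Consider shifting response probability from $a'$ to $a$ at a signal $s'$. Let $\tau_j$ be the sender's age at her $j$th use of $s'$. Let $\mathbb E^{j,a}$ denote expectation when the response to that use is replaced by $a$. The $(\theta,s)$ component of $U^{s'}_i$ in this direction is
$$\frac1T\sum_{j\ge1}(\mathbb E^{j,a}-\mathbb E^{j,a'})\big[\gamma^{\tau_j+i}\,\mathbf 1\{\tau_j<\infty,\ s\text{ is sent at age }\tau_j+i\}\big].$$
It suffices to treat $s\ne s_\theta$, since each type's components sum to zero.

Multiply by $\omega^i$ and sum absolute values over $i$. Since $\tau_j\ge j-1$, the event $E$ contributes $O(T^{-9})$. Off $E$, each expectation in the $j$th term contributes at most $\gamma^{j-1}\mathbb E[N_s;\tau_j<\infty,E^c]$. By Lemma A.3(b), this is $O(\gamma^{j-1}L)$. If $s'$ is off path, Cauchy–Schwarz makes it $O(Le^{-\kappa j})$ for $j>C_0L+2$. If $s'$ is idle, it is zero. Hence
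$$\sum_i\omega^i\|U^{s'}_i\|=\begin{cases}O(L)&s'\text{ on path},\\O(L^2/T)&s'\text{ tempting},\\O(T^{-9})&s'\text{ idle}.\end{cases}\tag{10}$$

For tempting $s'$ we also claim that
$$\Big\|\sum_{i\le W}U^{s'}_i\Big\|+\sum_{i>W}\omega^i\|U^{s'}_i\|=o(L^2/T).\tag{11}$$
Only the terms with $j\le C_0L+2$ matter. Uses at lags $i>W$ occur after age $W$, so they contribute $o(L)$ for each $j$ by Lemma A.3(c).

For the lags $i\le W$, let $n_j$ count the uses of $s$ up to and including age $\tau_j$. Under either replacement, $N_s=L/I+o(L)$ in mean on $E^c$, and uses after age $W$ are $o(L)$ in mean. So the expectation of the sum over $i\le W$ equals
$$\mathbb E\big[\gamma^{\tau_j}\mathbf 1\{\tau_j<\infty\}\big(L/I-\min\{n_j,\lceil C_0L\rceil\}\big)\big]+o(L).$$
The law of $(\tau_j,n_j)$ does not depend on the replaced response. The main terms therefore cancel, which proves (11).

**Step 3: The feedback.** We have
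$$Q_n=\frac1T\sum_\tau\gamma^\tau\varphi_\tau\sum_{i=\max(1,n-\tau)}^{n-1}U_i.$$
Each $U_i$ appears in the inner sum for $\tau$ values of $n$, all at most $i+\tau$. So each block of $\sum_n\omega^n\|Q_n\|$ is bounded by the product of (9) and (10).

We improve this bound when both signals are tempting. Split $U$ at lag $W$. The inner sum contains all of $U_1,\dots,U_W$ for at most $\tau$ values of $n$, and only some of them for at most $2W$ values. All these values are at most $\tau+W$. By Step 1, (10), and (11), the block is
$$O(T/L^2)\cdot o(L^2/T)+O(1/L)\cdot O(WL^2/T)=o(1).$$
The blocks thus have at most the following orders.

| Effect on \ change at | on path | tempting | idle |
|---|---|---|---|
| on path | $L/T$ | $L^2/T^2$ | $T^{-10}$ |
| tempting | $T/L$ | $o(1)$ | $T^{-8}$ |
| idle | $LT$ | $L^2$ | $T^{-8}$ |

Weight the on-path, tempting, and idle components of a change in $y$ by $T^{3/2}$, $1$, and $T^{-1/2}$. In the weighted norm all nine blocks are $o(1)$. So $\sum_n\omega^n\|Q_n\|\le1/2$ for $\beta$ near one.

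**Step 4: Uniqueness and convergence.** On constant sequences, $y\mapsto Y[X[y]]$ has derivative $\sum_nQ_n$. It is therefore a contraction on the convex set used in Theorem 1(a), and the steady state is unique.

Now fix $\delta$ and $\gamma$, and let $C'$ denote constants that may depend on them. Put $\varepsilon=\|\psi_0-\psi^\circ\|$. Let $\tilde x_t,\tilde y_t$ be the deviations of play from the steady state, equal to zero for $t<0$. Define
$$Z_t=\max_{r\le t}\omega^r(\|\tilde x_r\|+\|\tilde y_r\|).$$
Then $\tilde x=U*\tilde y+R$ and $\tilde y=V*\tilde x+R'$, where $*$ denotes convolution. Separate affinity in each date gives
$$\|R_t\|\le\gamma^t\varepsilon+C'\sum_\tau\gamma^\tau\Big(\sum_{i=1}^\tau\|\tilde y_{t-i}\|\Big)^2,$$
and similarly for $R'$. The inner sum is at most $\tau Z_{t-1}\min\{1,\omega^{\tau-t}\}$. Since $\gamma\omega<1$, both $\omega^t\|R_t\|$ and $\omega^t\|R'_t\|$ are at most $C'(\varepsilon+Z_{t-1}^2)$.

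Substitution gives $\tilde y=Q*\tilde y+V*R+R'$. By Step 3, $Z_t\le C'(\varepsilon+Z^2_{t-1})$. If $4C'^2\varepsilon\le1$, induction gives $Z_t\le2C'\varepsilon$ for all $t$. Finally,
$$\|\psi_t-\psi^\circ\|\le\gamma^t\varepsilon+\sum_{r<t}\gamma^{t-r}(\|\tilde x_r\|+\|\tilde y_r\|)\le C'\gamma^{t/2}\varepsilon.\qquad∎$$

### A.9 Proof of Theorem 3

(a) Write $w$ as a finite convex combination $\sum_ip_i\,m(s,q^i)$ with $q^i\in\Delta(B_s)$. Hold the responses to other signals fixed in $B$. Let the response to $s$ cycle through the $q^i$ with period $\lceil T^{1/2}\rceil$, spending a share $p_i+o(1)$ of the time at $q^i$. Let it move between them linearly, in $\lceil T^{\chi/2}\rceil$ steps.

This past is $\eta$-confined. By (8), the vector (3) at $t=0$ is within $9\eta+o(1)$ of $w$ for all $\tau\ge\eta T/4$. Apply Lemma 3(c) with $\mathcal K=\{w\}$.

(b) Suppose such a trajectory exists. If a hypothesis of Lemma 2 or of Lemma 3(a) or (b) holds from some date on, we may replace earlier play by a constant that satisfies it. The effect on later responses vanishes geometrically. So Lemma 3(a) gives (R1) at all late dates. Lemma 2 then gives $x_t(s_\theta|\theta)\ge1-T^{-\chi}$ at all late dates, and Lemma 3(b) gives (R3) at all late dates.

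Relabel dates so that (R1)–(R3) hold for $t\ge0$, and extend $y$ backward by $y_0$. Choose $t_1$ with $\gamma^{t_1}\le\eta^2L/(2T)$, and replace $x_t$ by $X_t[y]$ for $t<t_1$. Then (8) applies. Lemma 3(c) with $\mathcal K=\mathcal M_s$ gives $y_t(B_s|s)\le\eta/2+\gamma^{t-t_1}$ for $t\geq t_1$, a contradiction. ∎

### A.10 Proof of Theorem 4

Choose $\phi_0\le\min\{\varepsilon,\eta\}$ so small that the sum in (4), with $\xi=\Delta$ and with $\phi_0$ in place of $L/T$, is $o(1)$. We fix $r$ below, and then take $\beta$ near one. Constants in this proof may depend on $\eta$, but not on $r$.

We show by induction that on-path responses differ from $a_s$ with probability at most $\phi_0$. Suppose this holds before $t$, and consider only those dates. Redefine $E$ using the threshold $v-\Delta$, so that $\mathbb P(E)=o(1)$ for every cohort. By (2), a type outside $\tilde J(s)$ sends an off-path $s$ with probability at most $3r$.

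Call a date *lax* for $s$ if $y(B_s|s)<1-\eta$ at that date. Negative dates are not lax, and on-path and idle signals have no lax dates. Call $\sum_\theta\lambda(\theta)x(s|\theta)$ the *flow* of $s$.

**Flow at lax dates.** Choose $R$ with $e^{-R}\le\eta/4$. Suppose the total flow over the $\lceil\eta T/4\rceil$ periods before a nonnegative date exceeds $C_1rT$. Consider a receiver with age between $\eta T/4$ and $RT$. With probability $1-o(1)$, he has seen $s$ at least $C_1rT/2$ times, and at most $4RrT$ times from types outside $\tilde J(s)$. For $C_1$ large, (7) shows that he plays in $B_s$. So that date is not lax, provided $r<\eta/8$.

Apply this to the last lax date in any block of $\lceil\eta T/4\rceil$ dates. The total flow at lax dates in the block is at most $C_1rT+1$. A random type $\theta$ sender at date $t$ used $s$ at date $t-i$ with probability $\gamma^iX_{t-i}(s|\theta)$. Summing over blocks and using (2), her expected number $\mathbb E\,n_{\rm lax}$ of past uses at lax dates is at most $CrT$.

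**Total flow.** Suppose that, on $E^c$, she uses $s\ne s_\theta$ again after $n\ge C_0L$ uses. Those uses must have paid more than $v-2\Delta$ on average. Uses at dates that are not lax have conditional mean at most $v-4\Delta$. So either $n_{\rm lax}\ge\kappa n$, or the martingale of payoffs minus conditional means exceeds $\Delta n$ at its $n$th step. By Azuma's inequality, the last $n$ at which the second event occurs has bounded expectation.

Her expected number of past uses of $s$ is therefore at most $C(L+\mathbb E\,n_{\rm lax})+o(T)$, where the last term accounts for $E$. With (2), this gives
$$\sum_{i\ge1}\gamma^i\big(1-x_{t-i}(s_\theta|\theta)\big)\le CrT.\tag{12}$$

**On-path responses.** By (12), a random receiver at date $t$ has seen at most $CrT$ deviating senders in expectation. Receivers younger than $\sqrt r\,T$ have mass $\sqrt r+o(1)$. By Markov's inequality and (7), a mass of at most $C\sqrt r+o(1)$ of the others responds incorrectly on path. So $1-y_t(a_s|s)\le C\sqrt r+2r+o(1)$, which is at most $\phi_0$ for small $r$.

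This completes the induction. For small $r$, (12) also gives the bound on averages. ∎
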